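\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Mod}{\mathsf{mod}}
\newcommand{\Adm}{\mathsf{adm}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rl}[2]{\langle #1,#2\rangle}

\title{On Constructing Middle Grounds for Preference Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stakeholders with conflicting preferences may look for a middle ground, in the sense of George and Ozaki. Under lexicographic models its existence is known to be decidable in polynomial time, but the tractability of its construction was left open. We settle this question. When lexicographic middle grounds exist, they correspond, up to equivalence, to short sequences of concessions, which can be listed with polynomial delay. Each can be expressed in polynomial time by preference statements that use auxiliary variables. Without auxiliary variables, two stakeholders with at most $m^2$ statements over $m$ variables can force every middle ground to contain $2^{m-o(m)}$ statements. For hierarchical models, we show that existence is decidable in linear time if the operator is strictly monotonic, as addition is, and that it is $\Sigma_2^p$-complete for a certain polynomial-time operator and order.
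\end{abstract}

\section{Introduction}

A group that has to rank patients, applicants or accident outcomes rarely starts from compatible opinions. Before deciding, its members may want to know how much of what they said can be kept. \citet{GO25} formalise this as a \emph{middle ground}: a logically strongest non-trivial set of statements, each of which follows from the views of some stakeholder and contradicts no single stakeholder statement.

\begin{example}\label{ex:run}
Two participants judge car accidents by the numbers of children, adults, dogs and cats saved. The first would rather save a child than an adult, and a dog rather than a cat. The second says the opposite in both cases. Up to names, this is the instance with which \citet{GO25} show that middle grounds need not be unique. We will see that under lexicographic models it has exactly four, one for each choice of the most important variable.
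\end{example}

George and Ozaki construct middle grounds by testing every statement of the language and then searching for maximal consistent subsets of those that pass. Over $m$ variables, even the number of statements to test is exponential. For lexicographic models they decide existence in polynomial time and ask whether construction is tractable too. For hierarchical models they show that testing individual postulates is hard. We improve on these results as follows.

\paragraph{All Middle Grounds for Lexicographic Models:}
Whenever middle grounds exist, their equivalence classes are in bijection with what we call concession sequences. These can be listed with polynomial delay, and uniqueness is decidable in polynomial time (Theorem~\ref{thm:main}). From any such sequence we compute, in polynomial time, preference statements over additional variables that describe exactly the models of the middle ground (Theorem~\ref{thm:aux}).

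\paragraph{Construction over the Original Variables:}
In its literal form, the open question has an unconditional negative answer: lexicographic middle grounds may need $2^{m-o(m)}$ statements (Theorem~\ref{thm:lower}). We match this exponent. We also construct one middle ground in polynomial time if only boundedly many statements are supported by fewer than two variables (Theorem~\ref{thm:explicit}). In general, recognising a lexicographic middle ground is coNP-complete, and construction in time polynomial in the input and the smallest output would imply $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:conp}).

\paragraph{Existence for Hierarchical Models:}
We give a linear-time criterion for existence under lexicographic models and under hierarchical models with a strictly monotonic operator (Theorem~\ref{thm:exist}). It covers addition, for which consistency is NP-complete. For general polynomial-time operators and orders, existence lies in $\Sigma_2^p$ and can be complete for this class (Theorem~\ref{thm:sigma}).

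\medskip
Section~\ref{sec:general} recalls the framework, Section~\ref{sec:pref} contains the results, and Section~\ref{sec:concl} concludes. Two proofs are given in the appendix.

\section{Related Work}

Middle grounds were introduced for Horn expressions by \citet{ORS24}. The closest work to ours is that of \citet{GO25}, whose postulates, language and models we adopt. Their construction theorem is phrased in terms of cardinality-maximal subsets. We do not use it, and work directly with the postulates, where maximality refers to entailment. Our existence criterion develops their idea of testing only a few weak statements.

The preference logic goes back to \citet{WGO15}. We use their description of a statement by supporting and opposing variables, and their greedy way of building lexicographic models. The same combinatorics appears in the theory of antimatroids. \citet{MR16} identify consistent sets of ranking conditions in Optimality Theory with antimatroids, and \citet{YHM17} study representations of antimatroids by Horn rules. The rules below are of this kind.

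The distinction between representations with and without new variables is familiar from belief revision \citep{CDLS99}, and our auxiliary variables name intermediate results in the manner of \citet{Tseitin68}. \citet{GHM08} show that minimum normal forms of monotone formulas cannot be computed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Our lower bounds adapt standard arguments about monotone formulas. The new step is to embed such formulas in the middle ground of two stakeholders.

\section{Middle Grounds in Satisfaction Systems}\label{sec:general}

\subsection{The Postulates}

A \emph{satisfaction system} consists of a language $\mathcal L$ of statements, here finite, a set of models, and a relation $\models$ between models and statements. We write $\Mod(\Phi)$ for the set of models satisfying all of $\Phi\subseteq\mathcal L$. Entailment $\Phi\models\Phi'$ means $\Mod(\Phi)\subseteq\Mod(\Phi')$, and equivalence means equality. A set is \emph{consistent} if some model satisfies it, \emph{falsifiable} if some model does not, and \emph{non-trivial} if both hold.

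Throughout, $\Phi_1,\dots,\Phi_n$ are the non-trivial sets of statements of $n\ge1$ stakeholders. We put $\Gamma=\bigcup_i\Phi_i$ and $N=\sum_i|\Phi_i|$.

\begin{definition}[Middle Ground, \citealp{GO25}]
A set $\Phi\subseteq\mathcal L$ is a \emph{middle ground} if:
\begin{itemize}
\item[(P1)] $\Phi$ is consistent and falsifiable;
\item[(P2)] $\Phi$ is equivalent to $\Gamma$ whenever $\Gamma$ is consistent;
\item[(P3)] $\{\varphi,\psi\}$ is consistent for all $\varphi\in\Phi$ and $\psi\in\Gamma$;
\item[(P4)] every $\varphi\in\Phi$ is entailed by some $\Phi_i$;
\item[(P5)] no $\Phi'$ satisfying P1--P4 has $\Mod(\Phi')\subsetneq\Mod(\Phi)$.
\end{itemize}
\end{definition}

We call a statement, or a set of statements, \emph{admissible} if it satisfies P3 and P4. A set is admissible exactly when all its members are. The next facts are essentially Propositions 1--3 of \citet{GO25}.

\begin{proposition}\label{prop:basic}
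A statement entailed by an admissible statement is admissible. If $\Gamma$ is consistent, it is a middle ground. A middle ground exists if and only if some admissible statement is falsifiable.
\end{proposition}
\begin{proof}
The first two claims are immediate from the postulates. Every middle ground contains a falsifiable admissible statement. Conversely, if $\Gamma$ is inconsistent, such a statement satisfies P1--P4 on its own. As $\mathcal L$ is finite, some set satisfying P1--P4 has a minimal set of models.
\end{proof}

\subsection{A Criterion for Finding All Middle Grounds}

Let $\Adm(\pi)$ be the set of admissible statements satisfied by the model $\pi$.

\begin{proposition}\label{prop:criterion}
Suppose that a middle ground exists. Let $\mathcal M$ be a family of non-empty, pairwise disjoint sets of models such that
\begin{itemize}
\item[(i)] every member of $\mathcal M$ is the set of models of an admissible set, and
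\item[(ii)] for every model $\pi$, some member of $\mathcal M$ is contained in $\Mod(\Adm(\pi))$.
\end{itemize}
Then the middle grounds are exactly the admissible sets $\Phi$ with $\Mod(\Phi)\in\mathcal M$.
\end{proposition}
\begin{proof}
If $\Phi$ is admissible and $\pi\models\Phi$, then $\Phi\subseteq\Adm(\pi)$. So by (ii),
\begin{equation}\label{eq:cover}
\text{for consistent admissible $\Phi$, some member of $\mathcal M$ is contained in $\Mod(\Phi)$.}
\end{equation}
If $\Gamma$ is consistent, it is admissible and entails every admissible statement. Then (i) and \eqref{eq:cover} give $\mathcal M=\{\Mod(\Gamma)\}$, and the claim follows from P2.

Otherwise P2 is void. Applying \eqref{eq:cover} to a middle ground shows that some member of $\mathcal M$ omits a model. By disjointness, every member does. Thus admissible sets with $\Mod(\Phi)\in\mathcal M$ satisfy P1--P4. By \eqref{eq:cover} and disjointness, the members of $\mathcal M$ are precisely the minimal model sets of sets satisfying P1--P4.
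\end{proof}

\section{Middle Grounds for Preferences}\label{sec:pref}

\subsection{Preference Statements and Their Models}

Let $V$ be a set of $m$ variables, each with a finite domain of at least two values. An \emph{alternative} assigns a value to every variable. Values are combined by a commutative and associative operator $\oplus$, and values and their combinations are totally ordered. The statements are $\alpha\ge\beta$ (\emph{non-strict}) and $\alpha>\beta$ (\emph{strict}), for alternatives $\alpha,\beta$.

\begin{definition}[Models]
A \emph{hierarchical model} is a non-empty sequence of non-empty subsets of $V$, called levels, which may overlap. A level $Y$ compares $\alpha$ and $\beta$ by comparing $\bigoplus_{y\in Y}\alpha(y)$ with $\bigoplus_{y\in Y}\beta(y)$. The model satisfies $\alpha>\beta$ if some level is not tied and the first such level favours $\alpha$. It satisfies $\alpha\ge\beta$ if this holds or all levels are tied. A \emph{lexicographic model} is one whose levels are singletons.
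\end{definition}

We fix two values in each domain and call them $0<1$. For $P\subseteq V$, the alternative $\one_P$ has value $1$ on $P$ and $0$ elsewhere. Since $\Phi_1$ is non-trivial, $m\ge2$. Explicit time bounds count a comparison of two domain values as one operation.

For lexicographic models, consistency and entailment are decidable in polynomial time \citep{WGO15}. That paper also allows the empty model, which can be excluded by adding the statement $\one_V>\one_\emptyset$.

\subsection{Deciding Existence}

The operator is \emph{strictly monotonic} if $a>b$ implies $a\oplus c>b\oplus c$. A statement \emph{pins} the variable $v$ if it has the form $\alpha\ge\beta$ with $\alpha(v)=\beta(v)$ and $\alpha(u)<\beta(u)$ for all $u\ne v$.

\begin{theorem}\label{thm:exist}
Consider lexicographic models, or hierarchical models with a strictly monotonic operator. A middle ground exists if and only if some variable is pinned by no statement of $\Gamma$. This can be decided in time $O(mN)$.
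\end{theorem}
\begin{proof}
Let $\sigma_v$ be the statement $\one_{V\setminus\{v\}}>\one_\emptyset$. In both settings, it is violated exactly by the models all of whose levels are $\{v\}$. These models satisfy the same statements as $(\{v\})$. Hence a set of statements entails $\sigma_v$ if and only if $(\{v\})$ violates it.

If all models $(\{v\})$ satisfy $\alpha\ge\beta$, or $\alpha>\beta$, then the respective inequality holds in every coordinate, and so on every level. Thus every falsifiable statement entails some $\sigma_v$. By Proposition~\ref{prop:basic}, a middle ground exists if and only if some $\sigma_v$ is admissible.

We claim that $\psi\in\Gamma$ is inconsistent with $\sigma_v$ if and only if it pins $v$. If it pins $v$, then $\{v\}$ is tied and every other level opposes $\psi$, so models of $\psi$ have no other level. Conversely, suppose that models of $\psi$ have no level other than $\{v\}$. As $\psi$ is consistent, $(\{v\})$ satisfies it, whereas $(\{v\},\{u\})$ violates it for all $u\neq v$. So $\{v\}$ is tied, $\psi$ is non-strict, and every $u\ne v$ opposes $\psi$. This proves the claim.

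If every variable is pinned, no $\sigma_v$ satisfies P3. If $v$ is not pinned, then $\sigma_v$ satisfies P3. In that case either $(\{v\})$ violates some $\Phi_i$, so that $\sigma_v$ also satisfies P4, or $\Gamma$ is consistent and is itself a middle ground. The pinned variables are found in one pass over the input.
\end{proof}

A consistent set of statements pins at most one variable, which gives the following.

\begin{corollary}\label{cor:exist}
In the settings of Theorem~\ref{thm:exist}, a middle ground exists whenever $n<m$, and whenever all stakeholder statements are strict.
\end{corollary}

For addition, consistency is NP-complete \citep[Theorem 11]{GO25}. The criterion avoids this difficulty because it never has to decide whether $\Gamma$ is consistent. Without an assumption on the operator, existence can be much harder, as we prove in the appendix.

\begin{theorem}\label{thm:sigma}
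Consider hierarchical models with explicitly listed domains, where lists of values can be combined, and the results compared, in polynomial time. Then existence of a middle ground is in $\Sigma_2^p$. For one fixed operator and order of this kind it is $\Sigma_2^p$-complete, even with two-element domains and two stakeholders who make one statement each.
\end{theorem}

\subsection{The Structure of Lexicographic Middle Grounds}

For the rest of Section~\ref{sec:pref}, all models are lexicographic. Repeating a variable has no effect, so a model is a non-empty sequence of distinct variables. We regard it as followed by an end marker $\bot$, and put $V^+=V\cup\{\bot\}$.

\paragraph{Steps and Rules:}
A \emph{step} with \emph{root} $r$ is a pair $(X,r)\neq(\emptyset,\bot)$ with $X\subseteq V$ and $r\in V^+\setminus X$. A model \emph{takes} this step if $r$ occurs in it and $X$ is the set of its predecessors. It \emph{reaches $r$ within $X$} if it takes a step $(X',r)$ with $X'\subseteq X$.

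Let $\varphi$ be $\alpha\ge\beta$ or $\alpha>\beta$. Let $\varphi^+$, $\varphi^-$ and $\varphi^0$ contain the variables on which $\alpha$ is greater than, less than and equal to $\beta$, respectively. We add $\bot$ to $\varphi^+$ if $\varphi$ is non-strict, and to $\varphi^-$ if it is strict. A model then satisfies $\varphi$ exactly when its first entry in $\varphi^+\cup\varphi^-$ lies in $\varphi^+$.

For $r\in V^+$ and $P\subseteq V\setminus\{r\}$, the \emph{rule} $\rl{P}{r}$ is the statement $\one_P\ge\one_{\{r\}}$ if $r\in V$, and $\one_P>\one_\emptyset$ if $r=\bot$. A model violates it exactly when $r$ occurs with no predecessor in $P$. Hence $\varphi$ is equivalent to the set of \emph{its rules} $\rl{\varphi^+\cap V}{r}$, $r\in\varphi^-$.

For a step $(X,r)$, put
\[
\rho(X,r)=\rl{V\setminus(X\cup\{r\})}{r}.
\]
This rule is violated exactly by the models that reach $r$ within $X$.

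\begin{definition}[Free Step]
A step $(X,r)$ is \emph{free} if $\rho(X,r)$ is not admissible.
\end{definition}

Freeness is \emph{monotone}: if $(X,r)$ is free, so is every step $(X',r)$ with $X\subseteq X'$, because $\rho(X',r)\models\rho(X,r)$. The steps that are not free determine which admissible statements a model satisfies.

\begin{lemma}\label{lem:compare}
For models $\pi$ and $\pi'$, we have $\pi'\models\Adm(\pi)$ if and only if $\pi$ reaches $r$ within $X$ for every non-free step $(X,r)$ taken by $\pi'$.
\end{lemma}
\begin{proof}
If $\pi'$ takes a non-free step $(X,r)$, it violates the admissible rule $\rho(X,r)$. If also $\pi'\models\Adm(\pi)$, then $\pi$ must violate this rule, as required.

Conversely, assume the condition, and let $\pi'$ violate an admissible $\varphi$. Then $\varphi$ has a rule $\rl{P}{r}$ such that $\pi'$ takes a step $(X,r)$ with $X\cap P=\emptyset$. As $\varphi\models\rl{P}{r}\models\rho(X,r)$, this step is not free. So $\pi$ violates $\rho(X,r)$, and hence $\varphi\notin\Adm(\pi)$.
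\end{proof}

\paragraph{Recognising Free Steps:}
Let $R_i$ consist of the rules of the statements in $\Phi_i$ and the tautology $\rl{V}{\bot}$. A set $K\subseteq V$ \emph{$i$-enables} $r$ if it meets $P$ for every $\rl{P}{r}\in R_i$. Thus a model satisfies $\Phi_i$ exactly when each of its entries is $i$-enabled by its predecessors.

Let $K_i(X)$ be obtained from $\emptyset$ by repeatedly adding a variable of $X$ that the current set $i$-enables. It is the least subset of $X$ containing every variable of $X$ that it $i$-enables, and it is monotone in $X$.

The set $F$ of \emph{forcing steps} is
\[
F=\{(\psi^0,r)\mid\psi\in\Gamma,\ \psi^+=\{r\}\}\ \cup\ \{(\emptyset,r)\mid \psi\in\Gamma,\ r\in V,\ \psi^-=V\setminus\{r\}\}.
\]
These pairs are steps because each $\psi\in\Gamma$ is consistent. A statement contributes at most two of them, and none if $|\psi^+\cap V|\ge2$.

\begin{lemma}\label{lem:free}
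A step $(X,r)$ is free if and only if
\begin{itemize}
\item[(a)] $K_i(X)$ $i$-enables $r$ for every $i$, or
\item[(b)] $(C,r)\in F$ for some $C\subseteq X$.
\end{itemize}
Moreover, (a) holds if and only if every $\Phi_i$ has a model that reaches $r$ within $X$.
\end{lemma}
\begin{proof}
We start with the last claim. If a model of $\Phi_i$ reaches $r$ within $X$, then by induction all predecessors of $r$ lie in $K_i(X)$, so $K_i(X)$ $i$-enables $r$. Conversely, suppose that $K_i(X)$ $i$-enables $r$. List $K_i(X)$ in the order of its construction, followed by $r$. If $r=\bot$, the rule $\rl{V}{\bot}$ ensures that $K_i(X)\ne\emptyset$. If $r\neq\bot$, append a model of $\Phi_i$, omitting the variables already listed. Every entry is $i$-enabled by its predecessors, so we obtain the required model. Thus (a) says that $\rho(X,r)$ fails P4.

The rule $\rho(X,r)$ fails P3 exactly when, for some $\psi\in\Gamma$, all models of $\psi$ reach $r$ within $X$. Condition (b) implies this. Indeed, if $\psi^+=\{r\}$, all models of $\psi$ reach $r$ within $\psi^0$, and if $r\in V$ and $\psi^-=V\setminus\{r\}$, they all start with $r$.

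Now suppose that all models of $\psi\in\Gamma$ reach $r$ within $X$. The step $(V,\bot)$ satisfies (a), so assume $(X,r)\ne(V,\bot)$. No variable $u\neq r$ lies in $\psi^+$. Otherwise every model starting with $u$ would satisfy $\psi$, and a counterexample would be $(u)$ if $r\in V$, or an ordering of all of $V$ starting with $u$ if $r=\bot$. So $\emptyset\ne\psi^+\subseteq\{r,\bot\}$.

If $\psi^+=\{r\}$, then listing $\psi^0$ followed by $r$ gives a model of $\psi$, whence $\psi^0\subseteq X$. Otherwise $r\in V$ and $\bot\in\psi^+$. For each variable $u\ne r$, the model $(u)$ violates $\psi$, so $u\in\psi^-$. Consistency of $\psi$ then gives $\psi^-=V\setminus\{r\}$. In both cases (b) holds.
\end{proof}

\paragraph{Concessions:}
For $S\subseteq V$, let $\cl(S)$ be obtained from $S$ by repeatedly adding a variable $v$ such that $(X,v)$ is free, where $X$ is the current set. By monotonicity, the order does not matter. Call $S$ \emph{final} if $(S,\bot)$ is a free step. The set $V$ is final by Lemma~\ref{lem:free}.

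The following process takes a non-free step only when no free step is available.

\begin{definition}[Concession Sequence]\label{def:concession}
Let $S_0=\cl(\emptyset)$. For $j=1,2,\dots$, proceed as follows.
\begin{enumerate}
\item If $S_{j-1}$ is final, stop.
\item Choose any $c_j$ such that $(S_{j-1},c_j)$ is a step. This step is called a \emph{concession}.
\item If $c_j=\bot$, stop. Otherwise put $S_j=\cl(S_{j-1}\cup\{c_j\})$.
\end{enumerate}
The choices $c=(c_1,\dots,c_t)$ of a complete run, where $0\le t\le m$, form a \emph{concession sequence}.
\end{definition}

Let $F_c$ consist of $F$ and the concessions of $c$. A step $(X,r)$ is \emph{$c$-allowed} if it satisfies (a) or $(C,r)\in F_c$ for some $C\subseteq X$. This property is monotone in $X$, and all free steps have it. Let $M(c)$ be the set of models that take only $c$-allowed steps.

\begin{lemma}\label{lem:cell}
The set $M(c)$ is non-empty. The non-free steps taken by any $\pi\in M(c)$ are exactly the concessions of $c$.
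\end{lemma}
\begin{proof}
Listing the variables in the order in which the process adds them gives a model in $M(c)$.

Let $\pi\in M(c)$ and $1\le j\le t$. By construction, no step with first component $S_{j-1}$ is free. Let $(X,r)$ be the first step of $\pi$ with $r\notin S_{j-1}$. It exists because $\bot\notin S_{j-1}$. Then $X\subseteq S_{j-1}$, so by monotonicity $(X,r)$ is not free. As it is $c$-allowed, there is an $l$ with $r=c_l$ and $S_{l-1}\subseteq X\subseteq S_{j-1}$. The sets $S_0,S_1,\dots$ increase strictly, so $l\le j$. If $l<j$, then $c_l\in S_l\subseteq S_{j-1}$, a contradiction. Hence $(X,r)=(S_{j-1},c_j)$.

Thus $\pi$ takes every concession. Any non-free step of $\pi$ has some $c_j$ as its root, and a model takes at most one step with a given root. So there are no others.
\end{proof}

\begin{theorem}\label{thm:main}
Consider lexicographic models and suppose that a middle ground exists.
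\begin{enumerate}
\item The middle grounds are exactly the admissible sets whose set of models is some $M(c)$. This gives a bijection between concession sequences and middle grounds up to equivalence.
\item The concession sequences can be listed without repetition, with delay $O(m^3N)$ and in polynomial space.
\item The middle ground is unique up to equivalence if and only if $\cl(\emptyset)$ is final. This can be decided in time $O(m^3N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We apply Proposition~\ref{prop:criterion} to the sets $M(c)$. By Lemma~\ref{lem:cell}, they are non-empty and $c$ can be read off any model in $M(c)$. So distinct sequences give disjoint sets.

For (i), we show that $M(c)=\Mod(\Adm(\pi))$ for $\pi\in M(c)$. Any $\pi'\in M(c)$ takes the same non-free steps as $\pi$, so $\pi'\models\Adm(\pi)$ by Lemma~\ref{lem:compare}. Conversely, let $\pi'\models\Adm(\pi)$ take a non-free step $(X,r)$. Then $\pi$ takes a step $(X',r)$ with $X'\subseteq X$. By monotonicity that step is not free, so it is a concession. Hence $(X,r)$ is $c$-allowed, and $\pi'\in M(c)$.

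For (ii), let $\pi$ be any model. Run the process, choosing as $c_j$ the first entry of $\pi$ outside $S_{j-1}$, possibly $\bot$. This choice is legal since $\pi$ starts with a variable. Then $\pi$ reaches $c_j$ within $S_{j-1}$ for every $j$. Lemmas~\ref{lem:compare} and~\ref{lem:cell} give $M(c)\subseteq\Mod(\Adm(\pi))$.

(2) The elements that a set $K$ does not $i$-enable are the members of $\psi^-$ for those $\psi\in\Phi_i$ with $\psi^+\cap K=\emptyset$, together with $\bot$ if $K=\emptyset$. They are found in time $O(m|\Phi_i|)$. By Lemma~\ref{lem:free}, all free steps with a given first component are therefore found in time $O(m^2N)$. Traverse the tree of choices in Definition~\ref{def:concession} depth first. Every branch ends in a concession sequence and examines at most $m+1$ sets, which gives the delay.

(3) If $S_0$ is final, the empty sequence is the only concession sequence. Otherwise there are at least two choices for $c_1$. If $S_0=\emptyset$, any of the $m\ge2$ variables can be chosen. If $S_0\ne\emptyset$, both $\bot$ and a variable outside $S_0$ can be chosen, since $S_0\ne V$.
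\end{proof}

\begin{example}[cont.]
Write $x,y,z,w$ for children, adults, dogs and cats in Example~\ref{ex:run}, and pair $x$ with $y$ and $z$ with $w$. By Lemma~\ref{lem:free}, a step $(X,v)$ with $v\in V$ is free exactly when $X$ contains the partner of $v$ or the whole other pair. So $S_0=\emptyset$, and $\cl(\{v\})=V$ for every $v$. The concession sequences are $(x)$, $(y)$, $(z)$ and $(w)$. The middle ground for $(x)$ has the two models $(x,y,z,w)$ and $(x,y,w,z)$.
\end{example}

One cannot ask for polynomial total time in Theorem~\ref{thm:main}(2). For $m\ge3$, take one stakeholder $\{\rl{\emptyset}{u}\mid u\in V\setminus\{v\}\}$ for each $v\in V$. No variable is pinned, and the only free steps are $(X,\bot)$ with $|X|\ge m-1$. Every sequence of $m-1$ distinct variables is then a concession sequence, so there are at least $m!$ inequivalent middle grounds.

\subsection{Construction of Lexicographic Middle Grounds}

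We now turn a concession sequence into preference statements. The first construction describes the middle ground in a language with additional variables.

\begin{theorem}\label{thm:aux}
Given a concession sequence $c$, one can compute in polynomial time a set $W$ of $O(mn+N)$ new binary variables and a set $\Phi^c$ of $O(mN+m^2)$ preference statements over $V\cup W$, such that deleting $W$ from the lexicographic models of $\Phi^c$ yields exactly $M(c)$.
\end{theorem}
\begin{proof}
The set $W$ contains a copy $v^i$ of each $v\in V$ for each stakeholder $i$, a variable $a_r$ for each $r\in V^+$, and a variable $f_{C,r}$ for each $(C,r)\in F_c$. Write $P^i=\{v^i\mid v\in P\}$. Let $\Phi^c$ consist of the following rules, where $i$ ranges over all stakeholders:
\begin{align*}
&\rl{\{v\}}{v^i} &&\text{for } v\in V,\\
&\rl{P^i}{v^i} &&\text{for } \rl{P}{v}\in R_i \text{ with } v\in V,\\
&\rl{P^i}{a_r} &&\text{for } \rl{P}{r}\in R_i,\\
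&\rl{\{u\}}{f_{C,r}} &&\text{for } (C,r)\in F_c \text{ and } u\in C,\\
&\rl{\{a_r\}\cup\{f_{C,r}\mid (C,r)\in F_c\}}{r} &&\text{for } r\in V^+.
\end{align*}
The size bounds follow from $|R_i|\le(m+1)|\Phi_i|+1$ and $|F_c|\le2N+m$.

Let $\tau\models\Phi^c$, let $r\in V^+$ be an entry of $\tau$, and let $X$ be the set of its predecessors in $V$. By the first two kinds of rules and induction along $\tau$, every copy $v^i$ before $r$ has $v\in K_i(X)$. By the last kind, $r$ is preceded by $a_r$ or by some $f_{C,r}$. In the former case the third kind gives (a). In the latter the fourth kind gives $C\subseteq X$. In either case $(X,r)\neq(\emptyset,\bot)$, and $(X,r)$ is $c$-allowed. So deleting $W$ leaves a model in $M(c)$.

Conversely, let $\pi\in M(c)$ and process its steps $(X,r)$ in order. For each $i$, append the copies of the variables in $K_i(X)$ that are not yet listed, in the order of construction of $K_i(X)$. Next append $a_r$ if (a) holds, and otherwise some $f_{C,r}$ with $C\subseteq X$. Then append $r$. The result satisfies every rule of $\Phi^c$, and deleting $W$ gives $\pi$.
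\end{proof}

Read a statement $\varphi$ over $V$ as one over $V\cup W$ by giving both alternatives the value $0$ on $W$. Then all of $M(c)$ satisfies $\varphi$ if and only if $\Phi^c\models\varphi$.

\begin{corollary}
Whether the lexicographic middle ground given by a concession sequence entails a given statement is decidable in polynomial time.
\end{corollary}

The second construction stays within the original language.

\begin{theorem}\label{thm:explicit}
Consider lexicographic models, suppose that a middle ground exists, and let $k=|F|$. For a concession sequence $c$ of length $t$, put
\[
B=\min\bigl\{(m+1)2^m,\ ((m+1)(N+2))^{k+t+1}\bigr\}.
\]
A middle ground with model set $M(c)$ and at most $B$ statements can be computed in time $B\cdot(mN)^{O(1)}$. In particular, some middle ground can be computed in time $(mN)^{O(k+1)}$.
\end{theorem}
\begin{proof}
Let $A$ be the set of rules $\rho(X,r)$ for the steps $(X,r)$ that are not $c$-allowed. Membership in $A$ is decidable in polynomial time. These rules are admissible because their steps are not free. By monotonicity, all of $M(c)$ satisfies them, and every other model violates one. So $A$ is a middle ground by Theorem~\ref{thm:main}. This gives the first bound.

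For the second, let $q=|F_c|\le k+t$. Choose
\begin{itemize}
\item a root $r\in V^+$ and a set $D\subseteq V\setminus\{r\}$ with $|D|\le q$,
\item a set $H\subseteq V\setminus\{r\}$ of roots of steps in $F_c$, and
\item for each $h\in H\cup\{r\}$, the first component $P_h$ of some rule in $\bigcup_iR_i$.
\end{itemize}
These rules have at most $N+1$ distinct first components, so there are at most $((m+1)(N+2))^{q+1}$ choices. For each, put
\[
P=D\cup\Bigl(\bigcup_{h\in H\cup\{r\}}P_h\setminus(H\cup\{r\})\Bigr)
\]
and output $\rl{P}{r}$ if it lies in $A$. It suffices to show that every $\pi\notin M(c)$ violates a rule in the output.

Let $(X,r)$ be the first step of $\pi$ that is not $c$-allowed. Let $D$ consist of one element of $C\setminus X$ for each $(C,r)\in F_c$. Pick $i$ such that $K_i(X)$ does not $i$-enable $r$, and put $H=X\setminus K_i(X)$. The step of $\pi$ with root $h\in H$ is $c$-allowed. It does not satisfy (a), since that would put $h$ in $K_i(X)$. So $h$ is the root of a step in $F_c$. No $h\in H\cup\{r\}$ is $i$-enabled by $K_i(X)$, so we can pick $\rl{P_h}{h}\in R_i$ with $P_h\cap K_i(X)=\emptyset$.

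The resulting $P$ is disjoint from $X$, so $\pi$ violates $\rl{P}{r}$. This rule is $\rho(X',r)$ for $X'=V\setminus(P\cup\{r\})\supseteq X$. We have $P_h\cap X'\subseteq H$ for all $h\in H\cup\{r\}$. Hence no element of $H$ can be the first element of $H$ to enter $K_i(X')$. Thus $K_i(X')$ misses $H$, and therefore also $P_r$, so (a) fails for $(X',r)$. By the choice of $D$, no $(C,r)\in F_c$ has $C\subseteq X'$. So $\rl{P}{r}\in A$.

Finally, choosing $\bot$ as early as possible gives a concession sequence with $t\le2$.
\end{proof}

\subsection{Limits of Construction}

We show that the exponential terms in Theorem~\ref{thm:explicit} cannot be avoided. Let $\mathcal C_1,\dots,\mathcal C_k$, with $k\ge1$, be non-empty families of non-empty subsets of a finite set $U$. Call $T\subseteq U$ \emph{good} if, for some $j$, it meets every member of $\mathcal C_j$, and \emph{bad} otherwise.

Take new variables $g_1,\dots,g_k,z$. Put $G_j=\{g_1,\dots,g_j\}$, $G=G_k$ and $V=U\cup G\cup\{z\}$, with binary domains. The two stakeholders are
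\begin{align*}
\Phi_1&=\{\rl{P}{g_j}\mid 1\le j\le k,\ P\in\mathcal C_j\}\cup\{\rl{G}{z}\},\\
\Phi_2&=\{\one_{\{g_j\}}>\one_{V\setminus G_j}\mid 1\le j\le k\}.
\end{align*}
Let $M$ be the set of models that start with $g_1,\dots,g_k$, contain a variable of $U$, and contain $z$ only if its predecessors in $U$ form a good set.

\begin{lemma}\label{lem:gadget}
This instance has exactly $k$ forcing steps. Its middle ground is unique up to equivalence and has model set $M$. Any set of statements with model set $M$ has at least as many members as there are non-empty maximal bad sets.
\end{lemma}
\begin{proof}
The models of $\Phi_2$ are those starting with $g_1,\dots,g_k$. Every model of $\Phi_1$ starts in $U$, and $(u)\models\Phi_1$ for all $u\in U$. So both sets are non-trivial. Since $m\ge3$, a middle ground exists by Corollary~\ref{cor:exist}, and the forcing steps are exactly the $(G_{j-1},g_j)$. If $G\subseteq X$, some model of $\Phi_1$ reaches $z$ within $X$ exactly when $X\cap U$ is good. By Lemma~\ref{lem:free}, a step $(X,r)$ is therefore free exactly when
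\begin{equation}\label{eq:free}
\begin{cases}
G_{j-1}\subseteq X & \text{for } r=g_j,\\
G\subseteq X & \text{for } r\in U,\\
G\subseteq X \text{ and } X\cap U \text{ is good} & \text{for } r=z,\\
G\subseteq X \text{ and } X\cap U\ne\emptyset & \text{for } r=\bot.
\end{cases}
\end{equation}
As $U$ is good, $\cl(\emptyset)=V$. By Theorem~\ref{thm:main}, the middle ground is unique and its models are those taking only free steps. These form $M$.

Let $\Mod(\Phi)=M$, and let $T$ be a non-empty maximal bad set, listed in any order. Some $\varphi_T\in\Phi$ is violated by $(g_1,\dots,g_k,T,z)$, although it is satisfied by $(g_1,\dots,g_k,T)\in M$. This forces $G\cup T\subseteq\varphi_T^0$ and $z\in\varphi_T^-$. If $\varphi_T=\varphi_{T'}$ for another such set $T'$, then $(g_1,\dots,g_k,T\cup T',z)$ violates $\varphi_T$. But $T\cup T'$ is good by maximality, so this model lies in $M$, a contradiction.
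\end{proof}

\begin{theorem}\label{thm:lower}
Under lexicographic models, there are instances of the following kinds, each with two stakeholders, binary variables and a unique middle ground up to equivalence.
\begin{enumerate}
\item For infinitely many $m$: $N\le m^2$, and every set equivalent to the middle ground has at least $2^{m-o(m)}$ statements.
\item For all $k\ge1$ and $b\ge2$: $m=N=k(b+1)+1$, there are $k$ forcing steps, and every set equivalent to the middle ground has at least $b^k$ statements.
\end{enumerate}
In particular, no polynomial-time algorithm constructs a middle ground whenever one exists.
\end{theorem}
\begin{proof}
(1) For $b\ge1$, put $k=4^b$. Let $U$ consist of $k$ disjoint blocks of size $2b$, and let $\mathcal C_j$ contain all $b$-element subsets of block $j$. Then $m=k(2b+1)+1$ and $N\le k^2+k+1\le m^2$. The maximal bad sets are those with exactly $b$ elements in each block. Their number is
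\[
\binom{2b}{b}^k\ge\Bigl(\frac{4^b}{2b+1}\Bigr)^k=2^{m-o(m)}\qquad(b\to\infty).
\]
(2) Use $k$ blocks of size $b$, and let $\mathcal C_j$ contain the singletons of block $j$. The maximal bad sets omit exactly one element of each block, so there are $b^k$ of them.

In both cases Lemma~\ref{lem:gadget} applies.
\end{proof}

The length of the output is not the only obstacle.

\begin{theorem}\label{thm:conp}
Under lexicographic models, deciding whether a given set is a middle ground is coNP-complete. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm constructs a middle ground in time polynomial in the sizes of the input and of a smallest middle ground. Both lower bounds hold for two stakeholders whose middle ground is unique up to equivalence.
\end{theorem}
\begin{proof}
Postulates P1--P4 can be checked in polynomial time. Suppose that $\Phi$ satisfies them. If $\Gamma$ is consistent, P5 follows. Otherwise P5 fails exactly when there is an admissible $\varphi$ such that $\Phi\cup\{\varphi\}$ is consistent and $\Phi\not\models\varphi$. We may take $\varphi$ to use only the values $0$ and $1$, so it is a short certificate. Hence the problem is in coNP.

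For hardness, let $\theta$ be a non-empty set of non-empty clauses over $p_1,\dots,p_k$. Let $U$ be the set of all $2k$ literals and put $\mathcal C_j=\theta\cup\{\{p_j\},\{\neg p_j\}\}$. A set is good exactly when it meets every clause and contains a complementary pair. Consider
\[
\Phi=\{\rl{\{g_{j-1}\}}{g_j}\mid 2\le j\le k\}\cup\{\rl{\{g_k\}}{r}\mid r\in U\cup\{z\}\}\cup\{\rl{U}{\bot}\}\cup\{\rl{P}{z}\mid P\in\theta\}.
\]
By \eqref{eq:free}, each of these rules is $\rho(X,r)$ for a non-free step, so $\Phi$ is admissible. Its models are described like those in $M$, except that the predecessors of $z$ need only meet every clause. So $\Phi$ is a middle ground if and only if every set of literals meeting all clauses contains a complementary pair. This holds if and only if $\theta$ is unsatisfiable.

Suppose that a construction algorithm as in the statement exists. Run it on this instance for the polynomial time it is allowed when some middle ground is no larger than $\Phi$. If it does not halt, $\Phi$ is not a middle ground. If it halts, test in polynomial time whether its output is equivalent to $\Phi$. Either way we have decided whether $\theta$ is satisfiable.
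\end{proof}

\citet{GO25} also ask whether a stronger version of P3 makes algorithms more tractable. For the following version, construction over the original variables remains exponential. The proof is in the appendix.

\begin{proposition}\label{prop:strong}
Replace P3, also within P5, by the requirement that $\Phi\cup\{\psi\}$ is consistent for every $\psi\in\Gamma$. Under lexicographic models, for every odd $m\ge5$ there is an instance with $n=N=3(m-1)/2$ in which middle grounds exist and all of them have at least $2^{(m-1)/2}$ statements.
\end{proposition}

\section{Conclusion}\label{sec:concl}

Under lexicographic models, a middle ground is determined by the concessions made when no free step is available. This description gives enumeration with polynomial delay, and polynomial algorithms for uniqueness, entailment and representation with auxiliary variables. Over the original variables, the worst-case number of statements needed is $2^{m\pm o(m)}$. Under hierarchical models, existence is decidable in linear time for strictly monotonic operators. We leave open the structure of all middle grounds for hierarchical models, and for lexicographic models under the stronger version of P3.

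\appendix
\section{Proofs in Section~\ref{sec:pref}}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
A model of a set of statements remains one if we keep only its first level and, for each statement, its first level that is not tied. So consistency is in NP. The language is closed under negation, so entailment is in coNP. By Proposition~\ref{prop:basic}, it suffices to guess a statement and verify with an NP oracle that it is admissible and falsifiable. This proves membership in $\Sigma_2^p$.

For hardness we reduce from the truth of $\exists x\,\forall y\,\theta(x,y)$ for propositional $\theta$, which is $\Sigma_2^p$-complete \citep{Stockmeyer76}. Let $x=(x_1,\dots,x_p)$ with $p\ge1$, and $y=(y_1,\dots,y_q)$.

\smallskip\noindent\textbf{Variables and Operator:}
Let $V=\{d,e,x_1,\dots,x_p,y_1,\dots,y_q\}$. The two values of $v$ are the sets $\{(\theta,v,0)\}$ and $\{(\theta,v,1)\}$, which we call $0$ and $1$. The operator is union. Combining an alternative over $Y$ thus gives its restriction to $Y$, tagged with $\theta$.

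\smallskip\noindent\textbf{Order:}
For $Y\ni d$ and an assignment $\eta$ to $Y\setminus\{d\}$, put $h(Y,\eta)=1$ in the following cases, and $h(Y,\eta)=-1$ otherwise:
\begin{itemize}
\item $Y=\{d\}$;
\item $Y=\{d,e\}$ and $\eta(e)=1$;
\item $Y\supseteq\{d,e,x_1,\dots,x_p\}$, and either $\eta(e)=0$ or $\theta$ holds when $x$ is set according to $\eta$ and exactly the $y_j\in Y$ are true.
\end{itemize}
Assignments to the same set $Y$ are ordered as follows. If $d\notin Y$ and $|Y|=1$, then $0<1$. If $d\notin Y$ and $|Y|\ge2$, the lexicographically smaller bit string is the greater value. If $d\in Y$, compare the restrictions to $Y\setminus\{d\}$ lexicographically. If both equal $\eta$, the assignment with $d=1$ is the greater one exactly when $h(Y,\eta)=1$.

Assignments with different $(\theta,Y)$ are ordered by the encodings of $(\theta,Y)$. All other finite sets of triples come last, ordered by their encodings. This is a single polynomial-time total order, independent of the instance.

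\smallskip\noindent\textbf{Preference Statements:}
The \emph{sign function} of a statement maps a level to $1$, $0$ or $-1$ according as the level supports, ties or opposes it. For an assignment $\eta$ to $V\setminus\{d\}$, let $\alpha_\eta$ and $\beta_\eta$ extend it by $d=1$ and $d=0$, respectively. The sign function $s_\eta$ of $\alpha_\eta>\beta_\eta$ is $0$ on levels without $d$, and is given by $h$ on the others. Writing $0$ for the all-zero assignment, let
\[
\Phi_1=\{\alpha_0>\beta_0\},\qquad \Phi_2=\{\beta_0>\alpha_0\}.
\]
For all $\eta$ we have $s_\eta(\{d\})=1$ and $s_\eta(\{d,x_1\})=-1$, so both sets are non-trivial. If $\eta(e)=0$, then $s_\eta=s_0$. If $\eta(e)=1$, then $s_\eta(\{d,e\})=1$ whereas $s_0(\{d,e\})=-1$. In that case, $s_\eta\ge s_0$ holds on all levels exactly when $\forall y\,\theta(\eta(x),y)$ is true.

\smallskip\noindent\textbf{Correctness:}
If the formula is true, choose $\eta$ with $\eta(e)=1$ and $s_\eta\ge s_0$. Then $\alpha_\eta>\beta_\eta$ is entailed by $\Phi_1$, shares the model $(\{d,e\})$ with $\Phi_2$, and is violated by $(\{e\})$. So a middle ground exists.

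Conversely, let $\varphi$ be admissible and falsifiable. Let it compare $\gamma$ with $\delta$ and have sign function $s$. Put $\varepsilon=1$ if $\Phi_1\models\varphi$. Otherwise $\Phi_2\models\varphi$, and we put $\varepsilon=-1$. Thus $\varphi$ is entailed by a strict statement $\psi$ with sign function $\varepsilon s_0$.

We claim that $s\ge\varepsilon s_0$. Suppose that $s(Y)<\varepsilon s_0(Y)$. If $s(Y)=-1$, follow $Y$ by a level supporting $\psi$. If $s(Y)=0$, follow $Y$ by a model violating $\varphi$. In both cases we obtain a model of $\psi$ that violates $\varphi$, a contradiction.

In particular, $s\ge0$ on levels without $d$. The singletons give $\gamma(v)\ge\delta(v)$ for all $v\ne d$. The reversed order on the level $V\setminus\{d\}$ then forces $\gamma$ and $\delta$ to agree there. As $s$ takes a positive value, $s=\pm s_\eta$ for some $\eta$. The levels $\{d\}$ and $\{d,x_1\}$ show that $s=\varepsilon s_\eta$.

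If $\eta(e)=0$, then $s=\varepsilon s_0$, so $\varphi$ contradicts the other stakeholder's strict statement, against P3. Hence $\eta(e)=1$. The level $\{d,e\}$ now gives $\varepsilon=1$. So $s_\eta\ge s_0$, and the formula is true.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Let $k=(m-1)/2$ and $V=U\cup\{z\}$, where $U$ consists of disjoint pairs $C_1,\dots,C_k$. Take one stakeholder for each of the statements
\[
\one_{\{u\}}>\one_{V\setminus\{u\}}\quad(u\in U),\qquad \one_{\{z\}}>\one_{U\setminus C_j}\quad(1\le j\le k).
\]
The forcing steps are $(\emptyset,u)$ for $u\in U$ and $(C_j,z)$ for $j\le k$. Condition (a) requires $U\subseteq X$ for the root $z$, and $X=V$ for the root $\bot$. By Corollary~\ref{cor:exist} and Theorem~\ref{thm:main}, there is a unique middle ground in the original sense. Its model set $M$ consists of the orderings of all of $V$ in which some whole pair precedes $z$.

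Every stakeholder statement has a model in $M$, so this middle ground satisfies the stronger postulate. By \eqref{eq:cover}, it entails every consistent admissible set. As the stronger postulate implies P3, middle grounds in the new sense exist and all have model set $M$.

Let $\Mod(\Phi)=M$. For each $T\subseteq U$ with exactly one element of each pair, the model $(T,z,U\setminus T)$ violates some $\varphi_T\in\Phi$. Since a model in $M$ can start with any $u\in U$, we have $\varphi_T^-\cap U=\emptyset$. The deciding entry is not $\bot$, as $\varphi_T$ would then be inconsistent. So it is $z$, which means that $z\in\varphi_T^-$ and $T\subseteq\varphi_T^0$.

For $T\ne T'$, the set $T\cup T'$ contains a pair, so some model in $M$ starts with $T\cup T'$ followed by $z$. Hence $\varphi_T\ne\varphi_{T'}$, and $|\Phi|\ge2^k$.
\end{proof}

\end{document}
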